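# ONLINE FRACTIONAL KNAPSACK WITH INDEPENDENT ITEMS AND PROBABLY CORRECT PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the online fractional knapsack problem, an interval $[\ell,u]$ that surely contains the critical value (the smallest unit value used by the offline optimum) yields competitive ratio $2+\ln(u/\ell)$. We study intervals that are correct only with probability at least $1-\delta$. Items are drawn independently from unknown, possibly different distributions, unit values are unbounded, and we compare expected profits. For a point prediction and $0<\delta\le 1-2/e$, we prove that the optimal competitive ratio is exactly

$$\frac{2}{1-\delta}+1+\delta+\delta\,W\!\left(\frac{\delta}{1-\delta}\,e^{-1-1/\delta}\right),$$

where $W$ is the Lambert function. For intervals and the same range of $\delta$, we determine the optimal ratio within an additive $\delta$. As $\delta\to0$ it tends to $3+\ln(u/\ell)$, so an arbitrarily small chance of error adds a full unit to the ratio. As $\delta\to1$ it equals $\ln(u/\ell)+2\lambda+\Theta(\sqrt\lambda)$, where $\lambda=\ln\frac1{1-\delta}$. We also show that knowing the entire distribution of the critical value does not allow a ratio below 3.

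## 1 INTRODUCTION

In the online fractional knapsack problem (OFKP), divisible items arrive one at a time, and an algorithm must decide at once how much of each to pack. If unit values lie in $[L,U]$, the best competitive ratio is $1+\ln(U/L)$ (Zhou et al., 2008; Sun et al., 2021).

The paper *Online Fractional Knapsack with Predictions*, cited below as [OFKP-P], removes the dependence on $U/L$ by predicting the *critical value* $\hat v$, the smallest unit value that the offline optimum admits. Exact knowledge of $\hat v$ gives ratio 2, and an interval $[\ell,u]$ containing $\hat v$ gives $2+\ln(u/\ell)$. In that paper's third prediction model, the interval is correct with probability $1-\delta$. With full trust in the prediction, its analysis gives the ratio

$$\frac{2+\ln(u/\ell)}{1-\delta}.\tag{1}$$

No lower bound depending on $\delta$ accompanies it.

Bound (1) multiplies the profit under a correct prediction by $1-\delta$. This is appropriate when the instance is fixed and only the predictor is random. A forecast, however, is usually issued before the items are drawn, and it fails because the items turn out to be unusual. The failures may then carry most of the expected optimum. With arbitrary correlations this rules out any finite ratio (Proposition 2.2). We therefore take the items to be independent, as in prophet inequalities, and ask what replaces (1) when expected profits are compared and unit values are unbounded.

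Our results show that the answer differs from (1) at both ends of the range of $\delta$.

- **Reliable predictions are worth less than (1) suggests.** For $\ell=u$ and $0<\delta\le1-2/e\approx0.264$, we find the optimal ratio exactly. It exceeds (1) by slightly more than $1+\delta$. For intervals and the same range of $\delta$, our bounds differ by at most $\delta$ (Corollary 4.2).
- **Unreliable predictions are worth much more.** As $\delta\to1$, independence turns the factor $\frac1{1-\delta}$ into an additive term $(2+o(1))\ln\frac1{1-\delta}$. The constant 2 is optimal, and we determine the order of the next term (Corollary 4.2).
- **Learning the distribution of $\hat v$ cannot restore ratio 2.** An algorithm that is told this distribution still cannot beat 3 (Theorem 3.1).

The lower bound forces an algorithm to spend capacity below, inside and above the interval along a single input sequence. Above the interval, the constraint comes from a Ramsey argument and an explicit mixture of Poisson laws. The algorithm has a matching budget for each of the three ranges. Below the interval, its analysis uses a correlation inequality to handle arbitrary random weights.

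## 2 PROBLEM FORMULATION, PRELIMINARIES, AND PREDICTION MODEL

### 2.1 ONLINE FRACTIONAL KNAPSACK PROBLEM

Item $i\in[n]$ has unit value $v_i\ge0$ and weight $w_i\in[0,1]$. The item $(0,0)$ is called *absent*. Having seen the first $i$ items, and without knowing $n$, the algorithm chooses $x_i\in[0,w_i]$ subject to $\sum_i x_i\le1$. It earns $\mathrm{ALG}=\sum_i v_ix_i$. For a level $t\ge0$, let

$$Z_i(t)=\sum_{j\le i:\ v_j>t}w_j,\qquad F_i(t)=\min\{1,Z_i(t)\},\qquad F=F_n.$$

The offline optimum packs items in decreasing order of unit value, so

$$\mathrm{OPT}=\int_0^\infty F(t)\,dt,\qquad \hat v=\inf\{t\ge0: Z_n(t)<1\}.\tag{2}$$

As in Appendix A.2 of [OFKP-P], $\hat v=0$ if the items do not fill the knapsack.

### 2.2 PRIOR RESULTS: PREDICTIONS THAT NEVER FAIL

If $\hat v\in[\ell,u]$ always holds, the algorithm IPA of [OFKP-P] is $(2+\ln(u/\ell))$-competitive with no bound on unit values. Daneshvaramoli et al. (2025) prove a matching lower bound. This settles $\delta=0$, so we assume $0<\delta<1$.

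### 2.3 PREDICTION MODEL

**Definition 2.1.** Fix $0<\ell\le u$ and $\delta$. A distribution of instances is *valid* if the pairs $(v_i,w_i)$ are independent, $\mathbb E[\mathrm{OPT}]<\infty$, and $\mathbb P(\ell\le\hat v\le u)\ge1-\delta$. An algorithm receives only $\ell$, $u$ and $\delta$. It is *$\rho$-competitive* if $\mathbb E[\mathrm{OPT}]\le\rho\,\mathbb E[\mathrm{ALG}]$ for every valid distribution. We write $\rho^*$ for the infimum of such $\rho$ over randomized algorithms.

The items need not be identically distributed, and an item's value and weight may be correlated. Replacing each decision by its mean over the algorithm's coins preserves feasibility and expected profit. It therefore suffices to prove lower bounds for deterministic algorithms.

Some restriction on dependence is necessary, as we prove in Appendix A.2.1.

**Proposition 2.2.** *If independence is removed from Definition 2.1, no algorithm has a finite competitive ratio.*

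From now on we scale values so that $\ell=1$, and write

$$\theta=u/\ell,\qquad q=1-\delta,\qquad \lambda=\ln(1/q),\qquad \ln^+x=\max\{0,\ln x\}.$$

Let $s>0$ solve $se^s=(\delta/q)e^{-1-1/\delta}$, and set

$$C=1+\delta+\delta s,\qquad a=q(1+s).$$

Taking logarithms gives $\delta\ln\frac{\delta}{qs}=C>0$. Hence $q<a<1$, and

$$qC=q+\delta a,\qquad \int_a^1\frac{\delta}{t-q}\,dt=C.\tag{3}$$

## 3 LOWER BOUND RESULTS

### 3.1 A THREE-ITEM EXAMPLE

We begin with the reason that 2 becomes 3.

**Theorem 3.1.** *For every $\delta\in(0,1)$, no algorithm is better than 3-competitive, even if it is also told the exact distribution of $\hat v$. For $M\ge\max\{2,\delta^{-1/2}\}$, the lower bound $3(M-1)/(M+4)$ holds with all nonzero unit values in $[1,M^4]$.*

*Proof Sketch of Theorem 3.1.* The lower bound of [OFKP-P] presents a critical item and then a far better item that nearly fills the knapsack. We add a third item that appears rarely but dominates the expected optimum. The algorithm must take about $1/\rho$ of each, and the three scenarios can be given the same distribution of $\hat v$. The full proof is in Appendix A.2.2. □

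### 3.2 THE GENERAL LOWER BOUND

We next bound the capacity that must be saved for values above the interval. Define

$$\kappa=\begin{cases}\min\{2/q,\ e\}&\text{if }\lambda<2,\\ \max\{e,\ \lambda+\sqrt\lambda/3\}&\text{if }\lambda\ge2.\end{cases}$$

**Lemma 3.2.** *After any finite sequence of unit-weight items whose largest value lies in $[1,\theta]$, a deterministic $\rho$-competitive algorithm has free capacity at least $\kappa/\rho$.*

*Proof Sketch of Lemma 3.2.* We append items of weight almost 1 and rapidly increasing value. The prediction remains correct if at most one of them appears. On a suitable set of positions, the algorithm's decisions depend essentially only on how many have appeared. A mixture of distributions then spreads this count over many possible values. The full proof is in Appendix A.2.3. □

**Theorem 3.3.** *For all $\delta\in(0,1)$ and $\theta\ge1$, we have $\rho^*\ge\kappa+C+\ln^+(\theta/C)$.*

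*Proof Sketch of Theorem 3.3.* We present values rising slowly from $a$ toward 1. The sequence may stop at any point and be followed, with probability $q$, by an item of value 1. This forces a capacity use of nearly $C/\rho$ on some branch. Continuing that branch up to $\theta$ forces the logarithmic term, and Lemma 3.2 adds $\kappa$. The full proof is in Appendix A.2.4. □

## 4 AN ALGORITHM WITH PROBABILISTIC INTERVAL PREDICTION

**LRA:** *A level-and-reserve algorithm.* LRA makes two purchases from each item. The first depends on how much the item raises $F_i(t)$ at each level $t$, weighted by

$$h(t)=\begin{cases}\delta/(t-q)&a\le t<1,\\ 1/t&1\le t<\theta,\\ 0&\text{otherwise.}\end{cases}$$

Unlike IPA, it thus accepts some items below the interval.

The second purchase applies to values above $\theta$. Its rate $f(z)$ depends on the weight $z$ of such items seen so far. Let

$$\mu=\lambda+\ln(1+\lambda)+2,\qquad K=\min\{2/q,\ \mu+1+5\sqrt\mu\}.$$

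If $K=2/q$, set $f=1/q$ on $[0,2)$. Otherwise let $T=\mu+1+2\sqrt\mu$ and set

$$f(z)=1+\frac13\min\Big\{1,\frac{16\mu}{(T-z)^2}\Big\}\qquad\text{on }[0,T).$$

In both cases $f$ is zero elsewhere.

---

**Algorithm 1** LRA: A level-and-reserve algorithm for OFKP

1. **input:** interval $[1,\theta]$ and error probability $\delta$;
2. set $\rho=K+C+\ln\theta$;
3. **while** item $i$ arrives **do**
4. &emsp; $y_i=\int_0^\infty h(t)\,\big(F_i(t)-F_{i-1}(t)\big)\,dt$;
5. &emsp; $y_i'=\int_{Z_{i-1}(\theta)}^{Z_i(\theta)}f(z)\,dz$;
6. &emsp; $x_i=(y_i+y_i')/\rho$.

---

**Theorem 4.1.** *For all $\delta\in(0,1)$ and $\theta\ge1$, LRA is feasible on every input and is $(K+C+\ln\theta)$-competitive in the sense of Definition 2.1.*

*Proof Sketch of Theorem 4.1.* We split the integral (2) at 1 and $\theta$. The middle part is covered on every realization. The upper part is covered because each item is independent of the weight that precedes it. For the lower part, a shortage of values below 1 is negatively correlated with a shortage of values at least 1. The full proof is in Appendix A.2.5. □

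Combining the two theorems gives our main result. The calculation is in Appendix A.2.6.

**Corollary 4.2.** *In the model of Definition 2.1:*

1. *If $\theta=1$ and $0<\delta\le1-2/e$, then $\rho^*=2/q+C$, and LRA attains this ratio.*
2. *If $\theta\ge1$ and $0<\delta\le1-2/e$, then $0\le(2/q+C+\ln\theta)-\rho^*\le\delta$. In particular, $\rho^*\to3+\ln\theta$ as $\delta\to0$.*
3. *As $\delta\to1$, $\rho^*=\ln\theta+2\lambda+\Theta(\sqrt\lambda)$, uniformly in $\theta$.*

## 5 NUMERICAL COMPARISON

The table evaluates Theorems 3.3 and 4.1 next to the fixed-instance bound (1). Ranges are rounded outward.

| $\delta$ | (1), $\theta=1$ | $\rho^*$, $\theta=1$ | (1), $\theta=10$ | $\rho^*$, $\theta=10$ |
|---|---|---|---|---|
| 0.01 | 2.02 | 3.03 | 4.35 | [5.32, 5.34] |
| 0.10 | 2.22 | 3.32 | 4.78 | [5.52, 5.63] |
| 0.25 | 2.67 | 3.92 | 5.74 | [5.99, 6.22] |
| 0.99 | 200 | [9.2, 27.7] | 430 | [10.1, 30.0] |

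## 6 CONCLUSION

For independent items with unbounded values, a nearly certain prediction of the critical value is strictly weaker than a certain one. A prediction that is rarely correct still costs only an additive logarithm. Our bounds coincide for point predictions with $\delta\le1-2/e$. We have not found the exact ratio for larger $\delta$ or for proper intervals. We also do not know whether the full distribution of $\hat v$ always suffices for ratio 3.

# A APPENDIX

## A.1 RELATED WORK

**Knapsack and search with predictions.** Daneshvaramoli et al. (2025) develop the algorithms of [OFKP-P] further and treat wrong predictions through consistency and robustness. Sun et al. (2023) study intervals with coverage at least $1-\delta$ for ski rental and online search, and we use their form of the coverage condition. They allow arbitrary correlations and minimize the *expectation of the ratio*, which reduces to a weighted average of consistency and robustness. That reduction does not apply to the ratio of expectations. Slowly increasing inputs and the density $1/t$ are standard tools (El-Yaniv et al., 2001; Zhou et al., 2008).

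**Prophet inequalities with limited information.** For fractional knapsack with known distributions, Dütting et al. (2017) obtain ratio $2+\varepsilon$. Nuti, Reiffenhäuser and Sayutina obtain ratio 2 from one sample of every item, a result described and extended by Chawla & Dang (2026). By Theorem 3.1, no number of sampled critical values gives the guarantee of one complete sampled instance. Feng et al. (2026) study prophet inequalities based on a different summary, the mean. Our use of independence above the interval follows Samuel-Cahn (1984).

**Oblivious contention resolution.** Fu et al. (2021) show that choosing the first or second active element with equal probability is an optimal oblivious single-item scheme, with selectability $1/e$. Their lower bound uses a Ramsey argument introduced by Correa et al. (2019). The first step in our proof of Lemma 3.2 adapts this argument, and our rate $f=1/q$ is a weighted form of their scheme. At $q=2/e$, our reserve $\kappa=e$ corresponds to their constant. The Poisson mixtures below extend the bound to other values of $q$.

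## A.2 PROOFS

### A.2.1 PROOF OF PROPOSITION 2.2

Fix an integer $k$ and $M>1$. For $j\le k$, let $\mathcal D_j$ begin with $(1,1)$. With probability $\delta$ it continues with $(M,1),\dots,(M^j,1)$, and otherwise all these items are absent. Then $\hat v=1$ with probability $q$.

Let $\alpha_j$ be the amount that a $\rho$-competitive algorithm takes of $(M^j,1)$. The distribution $\mathcal D_j$ gives $\delta M^j/\rho\le M^{j-1}+\delta M^j\alpha_j$. Summing over $j$ after dividing by $\delta M^j$,

$$1\ge\sum_{j\le k}\alpha_j\ge \frac k\rho-\frac{k}{\delta M}.$$

Letting $M\to\infty$ gives $\rho\ge k$, and $k$ was arbitrary. □

### A.2.2 PROOF OF THEOREM 3.1

Let $w=1-1/M$. In each distribution below, the third item appears with probability $M^{-2}$ and is absent otherwise.

| | Item 1 | Item 2 | Item 3 |
|---|---|---|---|
| $\mathcal D_1$ | $(1,1)$ | absent | $(M,1)$ |
| $\mathcal D_2$ | $(1,1)$ | $(M,w)$ | $(M,1)$ |
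| $\mathcal D_3$ | $(1,1)$ | $(M,w)$ | $(M^4,w)$ |

Since $1/2\le w<1$, in all three cases $\hat v=M$ if item 3 appears and $\hat v=1$ otherwise. The distributions are therefore valid and give the algorithm identical advance information.

Let $x_1,x_2,x_3$ be its decisions on the full sequence of $\mathcal D_3$. The first decision is shared by all three distributions, and the second by $\mathcal D_2$ and $\mathcal D_3$. Competitiveness on $\mathcal D_1$, $\mathcal D_2$ and $\mathcal D_3$ gives, respectively,

$$\frac1\rho\le x_1+\frac1M,\qquad \frac{Mw}\rho\le 2+Mx_2,\qquad \frac{M^2w}{\rho}\le M+M^2x_3.$$

Thus $1\ge x_1+x_2+x_3\ge3w/\rho-4/M$, which rearranges to $\rho\ge3(M-1)/(M+4)$. Let $M\to\infty$. □

### A.2.3 PROOF OF LEMMA 3.2

In this proof and the next, multiply all decisions by $\rho$. The scaled algorithm has capacity $\rho$, and its expected profit is at least $\mathbb E[\mathrm{OPT}]$ on every valid distribution. Let $R$ be its free capacity after the given sequence. We must show $R\ge\kappa$.

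Call the law of $N$ *admissible* if $N$ is a finite sum of independent Bernoulli variables and $\mathbb P(N\le1)>q$.

**Step 1: a bound from any mixture.** We claim that every finite mixture of admissible laws satisfies

$$R\cdot\max_k\mathbb P(N=k)\ge1.\tag{4}$$

Pad with zeros so that each component is a sum of $m$ Bernoulli variables. Choose $\gamma>0$ such that $(1-\gamma)\mathbb P(N\le1)\ge q$ for every component. Fix $\varepsilon\in(0,1/3)$ and $M\ge\max\{2,\rho/(\gamma\varepsilon)\}$.

After the given sequence, let position $k=1,2,\dots$ either be absent or hold the item $(\theta M^k,1-\varepsilon)$. For a finite nonempty set $S$ of positions, let $A(S)\in[0,\rho]$ be the amount taken at position $\max S$ when $S$ is the set of positions present so far. Color $S$ with $\lfloor A(S)/\varepsilon\rfloor$.

Ramsey's theorem (Ramsey, 1930) says that any finite coloring of the $j$-element subsets of an infinite set is constant on the $j$-element subsets of some infinite subset. Apply it successively for $j=1,\dots,m+1$. We obtain positions $k_1<\dots<k_{m+1}$ among which subsets of equal size have equal color. Put

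$$\alpha_j=A(\{k_1,\dots,k_{j+1}\}),\qquad 0\le j\le m.$$

These amounts are all taken on one run, so $\sum_j\alpha_j\le R$.

Consider a component $N=B_1+\dots+B_m$. For $i\le m$, make $k_i$ present exactly when $B_i=1$. Make $k_{m+1}$ present independently with probability $\gamma$, leave all other positions absent, and end the input at $k_{m+1}$. If at most one position is present, then $\hat v\in[1,\theta]$. By the choice of $\gamma$, this distribution is valid.

Let $V=\theta M^{k_{m+1}}$. Every earlier item has value at most $V/M$, so

$$\gamma(1-\varepsilon)V\le\mathbb E[\mathrm{OPT}]\le\rho V/M+\gamma V\big(\mathbb E[\alpha_N]+\varepsilon\big).$$

Hence $\mathbb E[\alpha_N]\ge1-3\varepsilon$ for each component, and therefore for the mixture. Since $\mathbb E[\alpha_N]\le R\max_k\mathbb P(N=k)$, letting $\varepsilon\to0$ proves (4).

Inequality (4) is preserved under limits in total variation. By binomial approximation with slightly smaller means, the following laws are limits of admissible laws:

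- $\mathrm{Poisson}(t)$, whenever $(1+t)e^{-t}\ge q$;
- $1+\mathrm{Poisson}(t)$, whenever $e^{-t}\ge q$.

Let $\nu$ be a finite measure that is a nonnegative combination or integral of these laws. If $\nu(k)\le1$ for all $k$, then (4) shows that $R$ is at least the total mass of $\nu$. We now construct two such measures. Write $p_t(k)=e^{-t}t^k/k!$, with $p_t(-1)=0$.

**Step 2: $R\ge\min\{2/q,e\}$.** Let $q'=\max\{q,2/e\}$ and $\lambda'=\ln(1/q')<1$. Choose $\beta\in(0,1]$ with $(1+\beta)e^{-\beta}=q'$, and set

$$\nu(k)=\frac{1+\beta}{q'}\,p_\beta(k)+\frac{1-\beta}{q'}\,p_{\lambda'}(k-1).$$

Then $\nu(0)=1$, and for $k\ge1$,

$$\nu(k)=\frac{\beta^k}{k!}+(1-\beta)\frac{(\lambda')^{k-1}}{(k-1)!}\le\beta+(1-\beta)=1.$$

The total mass is $2/q'=\min\{2/q,e\}$.

**Step 3: $R\ge\lambda+\sqrt\lambda/3$ when $\lambda\ge2$.** Every $\mathrm{Poisson}(t)$ with $t\le\lambda$ is available. Set

$$\nu(k)=\int_0^{\lambda-\sqrt\lambda}p_t(k)\,dt+\frac43\sqrt\lambda\,p_\lambda(k),$$

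which has total mass $\lambda+\sqrt\lambda/3$. Since $\int_0^\infty p_t(k)\,dt=1$, it suffices to prove

$$\int_{\lambda-\sqrt\lambda}^\infty p_t(k)\,dt\ge\frac43\sqrt\lambda\,p_\lambda(k).\tag{5}$$

If $k\le2\lambda$ and $0\le x\le\sqrt\lambda$, the AM–GM and Bernoulli inequalities give

$$p_{\lambda+x}(k)+p_{\lambda-x}(k)\ge2p_\lambda(k)\Big(1-\frac{x^2}{\lambda^2}\Big)^{k/2}\ge2p_\lambda(k)\Big(1-\frac{x^2}\lambda\Big).$$

Integrating over $x\in[0,\sqrt\lambda]$ gives (5). If $k>2\lambda$, then $p_t(k)$ increases on $t\in[\lambda,2\lambda]$. The left side of (5) is then at least $\lambda p_\lambda(k)$, which suffices because $\lambda\ge2$. □

### A.2.4 PROOF OF THEOREM 3.3

We use the following fact twice. Suppose that $0<c_1\le\dots\le c_r$, that $D_0=0$, and that $S_j:=\sum_{i\le j}c_ix_i\ge D_j$ for all $j$. With the convention $1/c_{r+1}=0$, summation by parts gives

$$\sum_{j=1}^r x_j=\sum_{j=1}^rS_j\Big(\frac1{c_j}-\frac1{c_{j+1}}\Big)\ge\sum_{j=1}^r\frac{D_j-D_{j-1}}{c_j}.\tag{6}$$

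All items that are present in this proof have weight 1.

**Below the interval.** Let $t_j=a+(1-a)j/(r+1)$ for $0\le j\le r$. Let $x_1,\dots,x_r$ be the scaled decisions on the values $t_1,\dots,t_r$. For $1\le j\le r$, let $Y_j$ be the total capacity used on the sequence $t_1,\dots,t_j,1$. Put $Y=\max_jY_j$.

Consider the distribution that presents $t_1,\dots,t_j$ and then an item of value 1 that is present with probability $q$. It is valid, and its expected optimum is $q+\delta t_j$. Therefore

$$\sum_{i\le j}t_ix_i+q\Big(Y_j-\sum_{i\le j}x_i\Big)\ge q+\delta t_j.$$

If $Y\le C$, then (3) gives $\sum_{i\le j}(t_i-q)x_i\ge\delta(t_j-a)$ for every $j$. By (6),

$$Y\ge\sum_{j=1}^rx_j\ge C_r:=\sum_{j=1}^r\frac{\delta(t_j-t_{j-1})}{t_j-q}.$$

In all cases, then, $Y\ge\min\{C,C_r\}$. By (3), $C_r\to C$, so $Y>1$ for large $r$.

**Inside and above the interval.** Take a sequence $t_1,\dots,t_j,1$ that uses capacity $Y$. Its values are at most 1, so its profit is at most $Y$. If $\theta\le Y$, Lemma 3.2 gives $\rho\ge\kappa+Y$.

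Otherwise, append the values $t'_k=Y+(\theta-Y)k/r'$ for $k=1,\dots,r'$, and call the new decisions $x'_k$. Stopping after any $t'_k$ gives a valid deterministic instance with optimum $t'_k$. Hence $\sum_{i\le k}t'_ix'_i\ge t'_k-Y$. By (6), with $t'_0=Y$,

$$\sum_kx'_k\ge\sum_k\frac{t'_k-t'_{k-1}}{t'_k}\longrightarrow\ln\frac\theta Y\qquad(r'\to\infty).$$

By Lemma 3.2, capacity $\kappa$ is still free at the end.

In both cases $\rho\ge\kappa+Y+\ln^+(\theta/Y)$. The right side is continuous and nondecreasing for $Y\ge1$. Letting $r\to\infty$ proves the theorem. □

### A.2.5 PROOF OF THEOREM 4.1

**Feasibility.** Let $\Delta_i(t)=F_i(t)-F_{i-1}(t)$. Then $0\le\Delta_i(t)\le w_i\mathbf 1[v_i>t]$ and $\sum_i\Delta_i(t)=F(t)\le1$. By (3), $\int h=C+\ln\theta$. Thus $y_i\le(C+\ln\theta)w_i$ and $\sum_iy_i\le C+\ln\theta$.

Both choices of $f$ satisfy $\sup f\le K$ and $\int f\le K$. For the second choice, this follows from $f\le4/3$ and $\int f\le T+\frac83\sqrt\mu$. Thus $y'_i\le Kw_i$ and $\sum_iy'_i\le K$. Together these bounds give $x_i\le w_i$ and $\sum_ix_i\le1$.

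For the competitive ratio, let $G(t)=\sum_iv_i\Delta_i(t)$. Then

$$\rho\cdot\mathrm{ALG}=\int_a^1hG\,dt+\int_1^\theta hG\,dt+\sum_iv_iy'_i.\tag{7}$$

We show that, in expectation, these three terms cover the parts of (2) over $[0,1)$, $[1,\theta)$ and $[\theta,\infty)$.

**I. Levels below the interval.** Fix $t\in[a,1)$ and let

$$b(t)=\min\Big\{1,\sum_{i:\,t<v_i<1}w_i\Big\}.$$

Items with $t<v_i<1$ contribute at most $b(t)$ to $\sum_i\Delta_i(t)$. Every other contributing item has value at least 1. Hence

$$G(t)\ge F(t)-(1-t)\,b(t).\tag{8}$$

Moreover, $F(t)\ge b(t)$ always, and $F(t)=1$ when $\hat v\ge1$. So

$$1-F(t)\le(1-b(t))\,\mathbf 1[\hat v<1].$$

Define $\xi_i=w_i$ if $v_i\ge1$, $\xi_i=-w_i$ if $t<v_i<1$, and $\xi_i=0$ otherwise. These variables are independent. In terms of their positive and negative parts,

$$1-b(t)=\Big(1-\sum_i\xi_i^-\Big)^+,\qquad \mathbf 1[\hat v<1]=\mathbf 1\Big[\sum_i\xi_i^+<1\Big].$$

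The first function is nondecreasing in every $\xi_i$, and the second is nonincreasing.

Harris's inequality (Harris, 1960), in its standard form for independent real variables, gives $\mathbb E[\phi\psi]\le\mathbb E[\phi]\,\mathbb E[\psi]$ when $\phi$ and $\psi$ are bounded, $\phi$ is coordinatewise nondecreasing, and $\psi$ is coordinatewise nonincreasing. Writing bars for expectations, we obtain $1-\bar F(t)\le\delta(1-\bar b(t))$. Equivalently, $\bar b(t)\le(\bar F(t)-q)/\delta$. Substituting this into (8) gives

$$\bar G(t)\ge q+\frac{t-q}{\delta}\big(\bar F(t)-q\big).$$

Multiply by $h(t)=\delta/(t-q)$, integrate, and apply both identities in (3):

$$\int_a^1h\bar G\,dt\ \ge\ qC-q(1-a)+\int_a^1\bar F\,dt\ =\ a+\int_a^1\bar F\,dt\ \ge\ \int_0^1\bar F\,dt.$$

**II. Levels inside the interval.** We always have $G(t)\ge tF(t)$, so $\int_1^\theta hG\,dt\ge\int_1^\theta F\,dt$.

**III. Levels above the interval.** We first show that

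$$\mathbb E\,f\big(Z_{i-1}(\theta)+r\big)\ge1\qquad\text{for all }i\text{ and all }r\in[0,1].\tag{9}$$

Write $X=Z_{i-1}(\theta)+r$ and $Z=Z_n(\theta)$. Validity gives $\mathbb P(Z<1)=\mathbb P(\hat v\le\theta)\ge q$. Hence $\mathbb P(X<2)\ge q$, which proves (9) for the first choice of $f$.

For the second choice, note that $Z$ is a sum of independent variables in $[0,1]$. For $\sigma>0$, Markov's inequality and convexity give

$$e^{-\lambda}\le\mathbb P(Z<1)\le e^\sigma\,\mathbb E[e^{-\sigma Z}]\le\exp\big(\sigma-(1-e^{-\sigma})\,\mathbb E Z\big).$$

Taking $\sigma=\ln(1+\lambda)$ yields

$$\mathbb EZ\le(1+1/\lambda)\big(\lambda+\ln(1+\lambda)\big)\le\mu.$$

Therefore $\mathbb EX\le\mu+1$ and $\operatorname{Var}X\le\mu$. Put $d=T-\mathbb EX\ge2\sqrt\mu$ and $\eta=\mu/d^2\le1/4$. By Chebyshev's inequality, $0<T-X<2d$ with probability at least $1-\eta$. On this event $f(X)\ge1+4\eta/3$. So $\mathbb Ef(X)\ge(1-\eta)(1+4\eta/3)\ge1$, which proves (9).

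Now $y'_i=\mathbf 1[v_i>\theta]\int_0^{w_i}f(Z_{i-1}(\theta)+r)\,dr$, and item $i$ is independent of $Z_{i-1}(\theta)$. By (9),

$$\mathbb E\sum_iv_iy'_i\ \ge\ \mathbb E\sum_iv_iw_i\mathbf 1[v_i>\theta]\ \ge\ \mathbb E\int_\theta^\infty Z_n(t)\,dt\ \ge\ \int_\theta^\infty\bar F\,dt.$$

Adding I, II and III in (7) gives $\rho\,\mathbb E[\mathrm{ALG}]\ge\mathbb E[\mathrm{OPT}]$. □

### A.2.6 PROOF OF COROLLARY 4.2

Suppose $\delta\le1-2/e$. Then $\kappa=K=2/q$, so the bounds of Theorems 3.3 and 4.1 differ by $\ln\min\{\theta,C\}$. This is zero when $\theta=1$, which proves part 1.

In the same range, $s\le(\delta/q)e^{-1}\le\delta/2$. Hence $C\le1+\delta+\delta^2/2\le e^\delta$, which proves part 2.

As $\delta\to1$, we have $s+\ln s=\lambda+O(1)$ and $\delta=1-e^{-\lambda}$, so $C=\lambda+O(\ln\lambda)$. For large $\lambda$, also $\kappa=\lambda+\sqrt\lambda/3$ and $K=\lambda+5\sqrt\lambda+O(\ln\lambda)$. Using $\ln^+(\theta/C)\ge\ln\theta-\ln C$, we obtain

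$$\tfrac13\sqrt\lambda-O(\ln\lambda)\ \le\ \rho^*-\ln\theta-2\lambda\ \le\ 5\sqrt\lambda+O(\ln\lambda).$$

The implied constants do not depend on $\theta$, which proves part 3. □
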